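# A Few Conditional Bets Characterize Logarithmic Market Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic market scoring rules are the only ones under which all conditional bets leave the probability of their given event unchanged. This paper finds how few bets suffice for that conclusion, for convex differentiable cost functions with bounded expected loss, when each bet is checked from every market state. In a complete market, if one bet given an event preserves that event's probability, then every bet given it preserves every price outside it. This yields a description of all rules that respect any chosen menu of bets. With $I\ge3$ outcomes, the smallest menu that forces a logarithmic rule has exactly $\lceil\log_2(I+1)\rceil$ bets, where Hanson's theorem uses $I(I-1)/2$. For $N\ge2$ binary variables, $N+1$ bets suffice even if the market trades only the securities these bets need, and no smaller menu does.

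## Introduction

In theory, a combinatorial market lets people bet on any event given any other. Hanson (2002) showed that a logarithmic market scoring rule treats such bets locally: a bet on $A$ given $B$ leaves the probability of $B$ alone. He also proved a converse. If prices are smooth, there are at least three outcomes, and every bet between two outcomes preserves all other prices, then the rule is logarithmic.

In practice, most of those bets will never be made, since each names the value of every variable in the market. People are far more likely to bet on one variable given another. Logarithmic prices are also hard to compute (Chen, Fortnow, Lambert, Pennock, & Wortman, 2008), and designers often restrict the securities on offer and consider other cost functions (Abernethy, Chen, & Vaughan, 2013). So one might hope for a different rule that is local on just the simple bets people use.

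Earlier characterizations leave room for this hope. Schlegel, Kwaśnicki, and Mamageishvili (2022) obtain logarithmic rules, along with linear ones, without assuming convexity or differentiability. But they assume that every outcome has its own security, and that the terms of trade within every set of securities are independent of holdings outside it. This is the separability of consumer theory (Leontief, 1947). Gorman's (1968) theorem on overlapping separable sets reduces the number of sets to be checked. Each set must still be fully separable, however, and in a combinatorial market that can mean exponentially many conditions per set.

This paper shows that one condition per set is enough. Consider a convex differentiable cost function with bounded expected loss, in a complete market. If a single bet given $B$ preserves the probability of $B$ from every state, then $B$ is fully separable. Combining this with an argument of Gorman's kind, we find all rules that are local on a given menu of bets, which menus force a logarithmic rule, and the size of the smallest such menu. We then prove uniqueness in incomplete markets, where the trades used in earlier characterizations need not exist.

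For example, take a market on whether a river floods on each of thirty days. Hanson's theorem invokes over $10^{17}$ bets. Consider instead thirty-one: flooding on each day given flooding on the next, flooding on day two given flooding on day one, and flooding on day two given none on day one. If these are always local then the rule is logarithmic, even if it sells only the fifty-nine securities they require. No thirty bets would do.

We first review cost functions, and then consider the locality of one bet, of menus of bets, of bets in incomplete markets, and of bets at moderate prices.

## Cost Functions

Let $\Omega$ be a set of $I$ outcomes. An event $E\subseteq\Omega$ has complement $\bar E$ and indicator $1_E$, and $x_E$ is the restriction of a vector $x$ to $E$. A *security space* is a linear space $L\subseteq\mathbb R^\Omega$ containing the constant vector $1$. The market is *complete* if $L=\mathbb R^\Omega$.

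The state $x\in L$ lists what traders are owed in each outcome, and moving it to $x'$ costs $C(x')-C(x)$ (Chen & Pennock, 2007). Throughout, a *cost function* is a convex differentiable $C:L\to\mathbb R$ such that

$$C(x+t1)=C(x)+t,\qquad x\le x'\Rightarrow C(x)\le C(x'),\qquad C(x)\ge q\cdot x-K_q. \tag{1}$$

The last condition must hold, for some constant $K_q$, for each strictly positive probability vector $q$. It bounds the expected loss under each such belief, and is weaker than a bound on worst-case loss.

When $1_E\in L$, the price $p(E)$ is the derivative of $C$ in the direction $1_E$. In a complete market $p=\nabla C$. Prices are continuous, by convexity, but they may be zero and need not be differentiable.

A strictly proper scoring rule whose expected score $R(q)$ is continuous on the simplex gives the cost function $C(x)=\max_q(q\cdot x-R(q))$. This covers the quadratic, spherical, and power rules. A cost function is *logarithmic* if, for some *depth* $b>0$ and weights $w_i>0$,

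$$C(x)=b\log\sum_i w_ie^{x_i/b}\qquad\text{for all }x\in L. \tag{2}$$

A *bet* $(A|B)$ is a pair of events $\emptyset\ne A\subsetneq B\subsetneq\Omega$ with $1_A,1_B\in L$. For $A\not\subseteq B$, we read $(A|B)$ as $(A\cap B|B)$. Placing the bet moves the state from $x$ to

$$x'=x+\alpha1_A+\beta1_{B\setminus A},\qquad\text{with } C(x')=C(x),$$

so that the trader neither gains nor loses if $B$ fails. The bet is *local* if every such move, from every state, preserves $p(B)$. A *menu* is a set of bets. It *forces* a logarithmic rule if every cost function on $L$ that makes all its bets local is logarithmic.

## Locality of One Bet

In a complete market, call a nonempty event $B$ a *nest* if $C$ depends on $x_B$ only through $G_B(x_B)$, for some cost function $G_B$ on $\mathbb R^B$. We call $G_B$ the *inner* cost function. Relative prices within a nest are set by a market maker of its own, which ignores all holdings outside the nest.

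For smooth rules with positive prices, Leontief's test for a nest asks that each price ratio inside $B$ be independent of each holding outside. That is $(|B|-1)(I-|B|)$ identities. Locality of a bet is just one identity, and it mentions only the three events $A$, $B\setminus A$, and $\bar B$. Yet the two conditions are equivalent. (All proofs are in the Appendix.)

**Theorem 1** *For a cost function in a complete market, and any one bet $(A|B)$, these are equivalent:*

*(a) The bet $(A|B)$ is local.*

*(b) The price $p(A|B)$ is the same at $x$ and $x+t1_B$, whenever it is defined at both.*

*(c) The event $B$ is a nest.*

*(d) Every zero-cost trade that vanishes outside $B$ preserves $p_i$ for every $i\notin B$.*

Thus it does not matter which event $A$ is tested. The reason is that the test identifies a quantity which stays constant as a large bet drives the price of $A$ toward zero. In that limit, holdings within $A$ cease to matter, so they cannot have affected the quantity at the start. The same goes for $B\setminus A$. Related limits underlie the conditional prices of Dudík, Frongillo, and Vaughan (2014).

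## Locality of Menus of Bets

Say that two events *cross* if they intersect and neither contains the other. Link two given events of a menu when they cross, and call each connected component a *cluster*. The *cells* of a cluster are the parts into which its members cut their union. Say that a cost function $G$ *splits* along a partition if, for some $b>0$ and cost functions $G_T$ on its cells $T$,

$$G(x)=b\log\sum_T e^{G_T(x_T)/b}. \tag{3}$$

**Theorem 2** *In a complete market, a cost function makes all bets in a menu local if and only if, for each cluster, its union $U$ is a nest and, when the cluster has more than one member, $G_U$ splits along its cells.*

Nested logit functions (McFadden, 1978) have this form. The step from crossing nests to additive structure is Gorman's (1968) idea. We prove the version needed here directly, since prices may vanish. Theorem 1 is what allows the argument to start from single bets.

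**Theorem 3** *In a complete market with $I\ge3$, a menu forces a logarithmic rule if and only if every event $S$ with $1<|S|<I$ crosses some given event of the menu. The smallest such menu has exactly $\lceil\log_2(I+1)\rceil$ bets.*

Hanson's menu of all pairs meets this criterion, so his uniqueness result for cost functions is a special case. The smallest menus come from labeling outcomes in binary, a familiar device in experimental design. (Yu, Ma, and Zhao (2026) use logarithmically many assortments to find the nests of a model already assumed to be nested logit.)

For rules that treat all outcomes alike, any one bet is decisive.

**Corollary** *In a complete market, a cost function that is invariant under permutations of outcomes, and has even one local bet, is logarithmic.*

## Locality in Incomplete Markets

An incomplete market has fewer states from which to check a bet, and so the criterion of Theorem 3 no longer suffices. For example, take four binary variables, and run one logarithmic market on the first two and another, of different depth, on the last two. Bets on each variable given either value of its partner are local, and they meet the criterion. But the sum of the two cost functions is not logarithmic.

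Linking the variables in a tree restores uniqueness. Let $B_1,\dots,B_N$, with $N\ge2$, be base events whose truth values determine the outcome. For each $n\ge2$, suppose there is a parent $\pi(n)<n$ such that all four truth combinations of $B_n$ and $B_{\pi(n)}$ are possible. Other logical relations among the base events are allowed. The *tree menu* consists of the $N+1$ bets

$$(B_2|B_1),\qquad (B_2|\bar B_1),\qquad (B_{\pi(n)}|B_n)\ \text{ for } n=2,\dots,N.$$

**Theorem 4** *Let $L$ be any security space containing each $1_{B_n}$ and each $1_{B_n\cap B_{\pi(n)}}$. A cost function on $L$ makes the tree menu local if and only if it is logarithmic. No menu of fewer than $\log_2(I+1)$ bets forces a logarithmic rule on $L$. In particular, when all $2^N$ combinations are possible, the minimum is exactly $N+1$.*

Here $L$ can have dimension $2N$ while there are $2^N$ outcomes. A market maker on so small a space need not hold any joint distribution at all. But if these few bets are local, it must price as if it held one and updated it by a logarithmic rule. This extends to any further securities it offers.

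## Locality at Moderate Prices

Hanson's proof is differential, and works in any small region of states. The proofs here instead use states with prices near zero. This cannot be avoided.

**Theorem 5** *In a complete market, take any menu of fewer than $(I-1)/2$ bets, and any $0<\eta<1/I$. There is a cost function for which the set $X$ of states with all prices above $\eta$ has two properties. Every menu bet that starts and ends in $X$ preserves the price of its given event, yet no logarithmic rule agrees with the cost function on $X$.*

So with $N$ binary variables, an argument confined to moderate prices needs at least $2^{N-1}$ bets, while one that uses all states needs only $N+1$.

## Conclusion

A designer might have hoped to escape logarithmic rules by asking for locality only on simple bets, or by offering few securities. For cost functions that must be local in every state, neither move helps once the bets include a tree menu. In complete markets the remaining freedom is known exactly for every menu, and depends only on which events are given.

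An exact criterion for general menus in incomplete markets remains open, as does the question of how near to logarithmic a rule must be when a small menu is only approximately local.

## Appendix

### Preliminaries

For $x\in L$, and a partition whose cells $T$ have $1_T\in L$, the function $z\mapsto C(x+\sum_Tz_T1_T)$ is a complete-market cost function with the cells as outcomes. Call it the *coarse market* at $x$. It inherits the locality of any bet made of cells.

Markets are complete from here until the proof of Theorem 4. We use three simple facts.

First, every strictly positive probability vector $q$ is a price vector. Applying (1) to each $(q+1_{\{i\}})/2$ gives $C(x)-q\cdot x\ge(\max_ix_i-q\cdot x)/2-K$. So $C(x)-q\cdot x$, which is unchanged by adding constants to $x$, attains its minimum, and there $\nabla C=q$.

Second, for nonempty $E$, the convex function $t\mapsto C(x+t1_E)$ tends to infinity by (1). It therefore has positive slope for large $t$.

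Third, if $B$ is a nest and we normalize $G_B(0)=0$, then $C(u,y)=C(G_B(u)1_B,y)$ for $u\in\mathbb R^B$ and $y\in\mathbb R^{\bar B}$. Hence

$$p_i=p(B)\,\partial_iG_B(x_B)\qquad\text{for } i\in B. \tag{4}$$

By the second fact, $G_B(u)=G_B(u')$ exactly when $C(u+t1_B,y)=C(u'+t1_B,y)$ for all $t,y$. Thus $G_B$ is unique up to a constant, and a subset of $B$ is a nest of $C$ exactly when it is a nest of $G_B$.

Now let $B$ be any nonempty proper event, and define

$$Y=\{y\in\mathbb R^{\bar B}: C(u,y)<0\text{ for some }u\}.$$

This set is nonempty, open, convex, and closed under lowering coordinates. For $y\in Y$ and any $u$, the convex nonincreasing function $t\mapsto C(u-t1_B,y)$ takes both signs. So it has a unique zero, where its slope is nonzero. Call this zero $g(u,y)$, and let $\xi(u,y)=(u-g(u,y)1_B,\,y)$.

**Lemma 1** *(i) The function $g$ is convex, nondecreasing, and continuously differentiable, with $\nabla g=p/p(B)$ evaluated at $\xi$. Each $g(\cdot,y)$ is a cost function.*

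*(ii) Let $S=\bar B$ or $S\subsetneq B$. If $z,z'\in\mathbb R^B\times Y$ agree outside $S$, then $g(z-t1_S)-g(z'-t1_S)\to0$ as $t\to\infty$.*

*(iii) If $g(u,y)-g(u,y')$ is independent of $u$ for all $y,y'\in Y$, then $B$ is a nest, with inner function $g(\cdot,y_0)$ for any $y_0\in Y$.*

*Proof.* (i) We have $g(u,y)\le t$ exactly when $C(u-t1_B,y)\le0$, which gives convexity and monotonicity. The implicit function theorem gives the gradient. Clearly $g(u+s1_B,y)=g(u,y)+s$. Finally, $0=C(\xi)\ge q\cdot\xi-K_q$ gives

$$q(B)\,g(z)\ge q\cdot z-K_q, \tag{5}$$

which is the last condition of (1) for $g(\cdot,y)$.

(ii) The function $\phi(t)=g(z-t1_S)$ is convex and nonincreasing. By (5) its limiting slope is at least $-q(S)/q(B)$, and we can make this ratio as small as we like. So the limiting slope is zero, and $\phi(t-M)-\phi(t+M)\to0$ for $M=\|z-z'\|_\infty$. For $t\ge M$, both $g(z-t1_S)$ and $g(z'-t1_S)$ lie between these two values.

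(iii) Suppose $g(u,y_0)=g(u',y_0)$, but $C(u,y)<C(u',y)$ for some $y\in\mathbb R^{\bar B}$. Subtracting one constant from all coordinates of $u,u',y$, we may assume $C(u',y)=0$. Then $y\in Y$ and $g(u,y)<0=g(u',y)$, contrary to the hypothesis. QED.

### Proof of Theorem 1

Equation 4 shows that (c) implies (b), and (d) clearly implies (a).

To see that (c) implies (d), write $C(u,y)=F(G_B(u),y)$, with $F(s,y)=C(s1_B,y)$. The prices outside $B$ are $\nabla_yF$. A zero-cost trade within $B$ moves between points with $F(s,y)=F(s',y)$. If $s=s'$ we are done. Otherwise $F(\cdot,y)$ is constant between them, so $\partial_sF(s,y)=0$. The supporting plane at $(s,y)$ then also touches $F$ at $(s',y)$, and so the two gradients agree.

It remains to show that each of (a) and (b) implies (c). Let $V\subseteq\mathbb R^B$ be the span of $1_A$ and $1_{B\setminus A}$. We claim that, for $v\in V$ and $y\in Y$,

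$$g(u+v,\,y-t1_{\bar B})-g(u,\,y-t1_{\bar B})\quad\text{is independent of } t\ge0. \tag{6}$$

Assume (a). The $t$ derivative of (6) is the difference between the values of $-p(\bar B)/p(B)$ at two states $\xi$. These states both have cost zero and differ by an element of $V$, so the derivative vanishes.

Assume instead (b). The expression in (6) equals

$$\int_0^1v\cdot\nabla_ug(u+\lambda v,\,y-t1_{\bar B})\,d\lambda.$$

The integrand is determined by $v$ and by $p(A|B)$ at the corresponding state $\xi$. Changing $t$ moves that state by a combination of $1_B$ and $1$, which preserves $p(A|B)$. So (6) holds in both cases.

Fix $y,y'\in Y$ and let $\Delta(u)=g(u,y)-g(u,y')$. By (6), for all $t\ge0$,

$$\begin{aligned}\Delta(u+v)-\Delta(u)={}&[g(u+v,y-t1_{\bar B})-g(u+v,y'-t1_{\bar B})]\\&-[g(u,y-t1_{\bar B})-g(u,y'-t1_{\bar B})].\end{aligned}$$

Both brackets tend to zero by Lemma 1(ii). So $\Delta$ is invariant under translation by $V$.

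If $u,u'$ agree outside $A$, it follows that

$$\Delta(u)-\Delta(u')=\Delta(u-t1_A)-\Delta(u'-t1_A).$$

This tends to zero by Lemma 1(ii) with $S=A$. Hence $\Delta$ does not depend on $u_A$. In the same way it does not depend on $u_{B\setminus A}$. So $\Delta$ is constant, and Lemma 1(iii) gives (c). QED.

### Proof of Theorem 2

We begin with Hanson's three-outcome case, proved without assuming differentiable prices.

**Lemma 2** *If $I=3$, and $\{1,2\}$ and $\{2,3\}$ are nests, then $C$ is logarithmic.*

*Proof.* Let $a(s)=\partial_1G_{\{1,2\}}(s,0)$ and $d(t)=\partial_3G_{\{2,3\}}(0,t)$. Each is continuous and nondecreasing, and takes every value in $(0,1)$. On the open intervals $J=\{a<1\}$ and $J'=\{d<1\}$, put $\rho=a/(1-a)$, $\sigma=d/(1-d)$, and $W(s,t)=1+\rho(s)+\sigma(t)$.

By (4), the function $C(s,0,t)$ has partial derivatives $\rho/W$ and $\sigma/W$ on $J\times J'$. Integrating around a rectangle gives

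$$[\sigma(t_1)-\sigma(t_0)]\int_{s_0}^{s_1}\frac{\rho(s)\,ds}{W(s,t_0)W(s,t_1)}=[\rho(s_1)-\rho(s_0)]\int_{t_0}^{t_1}\frac{\sigma(t)\,dt}{W(s_0,t)W(s_1,t)}.$$

Choose $s_0<s_1$ with $\rho(s_0)>0$, divide by $t_1-t_0$, and let $t_1\to t_0$. This shows that $\sigma$ is differentiable on $J'$. Likewise $\rho$ is differentiable on $J$. Shrinking the rectangle now gives $\sigma'(t)\rho(s)=\rho'(s)\sigma(t)$.

Both functions are nondecreasing and take all positive values. So $\rho=\rho_0e^{s/b}$ and $\sigma=\sigma_0e^{t/b}$, with $b,\rho_0,\sigma_0>0$. At a finite endpoint of $J$ or $J'$, one of them would diverge, so $J=J'=\mathbb R$. Thus $C(s,0,t)$ is $b\log W$ plus a constant, and (1) gives (2). QED.

In any security space, call a nonempty proper event $E$ with $1_E\in L$ *exponential* if for each state $x$ there are $b,\alpha,\beta>0$ with

$$C(x+t1_E)=b\log(\alpha e^{t/b}+\beta)\qquad\text{for all }t.$$

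The depth $b=b_E(x)$ is unique, as the log odds of $E$ rise at rate $1/b$. It is unchanged by adding multiples of $1$ or $1_E$ to $x$. The complement $\bar E$ is also exponential, with the same depth and with $\alpha,\beta$ exchanged.

If $C$ splits along a partition, then every nonempty proper union of cells is both a nest and exponential. There is a converse.

**Lemma 3** *In a complete market, $C$ splits along the partition generated by any nonempty family of exponential events.*

*Proof.* Let $E$ be exponential. As $t\to\infty$, $C(x-t1_E)$ tends to $b\log\beta$, with a gap of exact order $e^{-t/b}$. If $x'$ agrees with $x$ outside $E$, then $C(x'-t1_E)$ lies between the values $C(x-(t\pm M)1_E)$, for $M=\|x-x'\|_\infty$. So $b$ and $\beta$ are the same at $x'$ as at $x$. Applying this also to $\bar E$, we find that $b$ is constant and

$$e^{C(x)/b}=\alpha(x_E)+\beta(x_{\bar E}).$$

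Let $E'$ be exponential with depth $b'$. Since $E$ and $E'$ are nonempty and proper, some two outcomes $i,j$ are separated by both. Then $p_ie^{C/b}$ and $p_ie^{C/b'}$ are both independent of $x_j$. At a state with positive prices $C$ strictly increases in $x_j$, so $b=b'$.

Put $Z=e^{C/b}$. For $i$ in a cell $T$, we have shown that $\partial_iZ$ depends only on $x_T$. So $Z=\sum_TZ_T(x_T)$, with each $Z_T$ differentiable, nondecreasing, and bounded below. Since $\inf Z=0$, we may take every $\inf Z_T=0$. Then

$$Z_T(x_T)=\lim_{t\to\infty}Z(x-t1_{\bar T}),$$

and so $Z_T(x_T+s1_T)=e^{s/b}Z_T(x_T)$. As $p(T)$ is somewhere positive, $Z_T$ is not identically zero, and by monotonicity it is positive everywhere.

The function $G_T=b\log Z_T$ is a limit of convex functions, is differentiable, and meets the first two conditions of (1). Its gradient is $p(\cdot|T)$, which ranges over all strictly positive distributions on $T$. Convexity then gives the third condition. QED.

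**Lemma 4** *(i) If nests $B,B'$ cross, then $U=B\cup B'$ is a nest, and $B$, $B'$, and $B\cap B'$ are exponential for $G_U$.*

*(ii) A nest that crosses an exponential event is exponential.*

*Proof.* (i) Suppose first that $U=\Omega$. Lemma 2 applies to every coarse market on the cells $B\setminus B'$, $B\cap B'$, and $B'\setminus B$. So these cells and their complements are exponential. In particular $p(B\cap B')$ is always positive.

For $U\ne\Omega$, form the function $g$ of Lemma 1 for the event $U$. By its definition, each cost function $g(\cdot,y)$ has nests $B,B'$, with the same inner functions $G_B,G_{B'}$ as $C$ has. By the first case it gives $B\cap B'$ a positive price. Its price vector is therefore determined by its conditional prices given $B$ and given $B'$, which by (4) do not depend on $y$. Lemma 1(iii) shows that $U$ is a nest with inner function $g(\cdot,y)$, to which the first case applies.

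(ii) Let the nest $B$ cross the exponential event $E$. By Lemma 3, $E$ and $\bar E$ are nests. If $B\cup E=\Omega$, apply (i). Otherwise $B$ also crosses $\bar E$, so $B\cup E$ and $B\cup\bar E$ are nests by (i). These two cross, with union $\Omega$ and intersection $B$. Apply (i) again. QED.

We can now prove the theorem. If the stated conditions hold, every given event is a nest, and so every bet is local by Theorem 1.

Conversely, let every bet be local, so that every given event is a nest. This settles clusters with one member. List any larger cluster so that each member after the first crosses an earlier one. Each such member then either lies within, or crosses, the union of its predecessors. By Lemma 4(i) and induction, the full union $U$ is a nest, and the last member to enlarge the union is exponential for $G_U$.

All members are nests of $G_U$. By Lemma 4(ii) and connectedness, all are exponential for $G_U$. Lemma 3 gives the splitting. QED.

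### Proof of Theorem 3 and the Corollary

Suppose that $1<|S|<I$ and that $S$ crosses no given event. Consider

$$C(x)=\log\Big[\Big(\sum_{i\in S}e^{2x_i}\Big)^{1/2}+\sum_{i\notin S}e^{x_i}\Big].$$

Every nonempty event within $S$, containing $S$, or disjoint from $S$ is a nest, so the menu is local. But $C$ is not logarithmic, since price ratios within $S$ would require $b=1/2$, while purchases of $S$ would require $b=1$.

Suppose instead that the criterion holds. Take any cluster, with union $U$, and any given event $B$ outside the cluster. If $B$ contains a member $B'$, then it meets, and does not lie within, each member that crosses $B'$. It must therefore contain those members too, and by connectedness $B\supseteq U$. If $B$ contains no member, it lies within or is disjoint from each one, and so lies within one cell or outside $U$. In neither case does $B$ cross $U$ or a cell. Nor does any member of the cluster.

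Since $|U|\ge2$, the criterion gives $U=\Omega$. The cluster thus has several members, so its cells are proper events, and the criterion makes them singletons. A cost function on one outcome is $x_i$ plus a constant. Theorem 2 now gives (2).

For the count, label each outcome by its membership vector in the given events of a forcing menu of $k$ bets. The labels are distinct, or else some $\{i,j\}$ is uncrossed. They are nonzero, or else some $\Omega\setminus\{i\}$ is uncrossed. So $I\le2^k-1$.

Conversely, let $k=\lceil\log_2(I+1)\rceil$, so that $k+1\le I\le2^k-1$. Give the outcomes distinct nonzero labels in $\{0,1\}^k$, including the $k$ unit vectors and the all-ones vector. For each coordinate, take any bet given the event that this coordinate is one. These events cross pairwise, cover $\Omega$, and have singleton cells. By Theorem 2 they force a logarithmic rule.

For the Corollary, one local bet given $B$ makes $B$ a nest, and by symmetry all events of size $|B|$ are nests. Given $S$ with $1<|S|<I$, choose distinct $i,j\in S$ and $l\notin S$. As $2\le|B|<I$, some event of size $|B|$ contains $i$ and $l$ but not $j$, and it crosses $S$. Theorems 1 and 3 apply. QED.

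### Proof of Theorem 4

A logarithmic rule is the restriction to $L$ of a complete-market rule in which every nonempty event is a nest. So it makes all bets local. Suppose conversely that the tree menu is local.

*The base events share a depth at each state.* For $n\ge2$ and $x\in L$, consider the four-outcome coarse market at $x$ generated by $B_n$ and $B_{\pi(n)}$. By Theorem 1, $B_n$ is a nest there. If $B_{\pi(n)}$ and its complement are also nests, the three events form a cluster covering all four outcomes, with singleton cells. The coarse market is then logarithmic, by Theorems 1 and 2.

For $n=2$, the first two bets of the menu supply these two nests. As $x$ was arbitrary, $B_1$ and $B_2$ are exponential for $C$. For $n>2$, the parent is exponential by induction, and Lemma 3, applied in the coarse market, supplies the two nests. So $B_n$ is exponential, with the same depth as its parent at every state.

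Write $b(x)$ for this common depth. It is unchanged by adding to $x$ any element of $H=\mathrm{span}\{1,1_{B_1},\dots,1_{B_N}\}$.

*The cost has logarithmic form, with depth $b(x)$.* Identify $\Omega$ with a subset of $\{0,1\}^N$, so that $H$ consists of the restrictions of affine functions. Fix $x$ and put $b=b(x)$. The quantity $\exp(C(x+\sum_nt_n1_{B_n})/b)$ is affine in each $e^{t_n/b}$ separately, and hence is a multiaffine polynomial in them. So there are numbers $c_\omega$ such that, for all affine $h$,

$$e^{C(x+h)/b}=\sum_{\omega\in\{0,1\}^N}c_\omega e^{h(\omega)/b}. \tag{7}$$

Let $d_\omega$ be the Hamming distance from $\omega$, which is affine on the cube. By (7),

$$c_\omega=\lim_{t\to\infty}e^{C(x-td_\omega)/b}\ge0.$$

If $\omega\notin\Omega$, then $d_\omega\ge1$ on $\Omega$, so $C(x-td_\omega)\le C(x)-t$ and $c_\omega=0$. If $i\in\Omega$, then $c_i>0$. For otherwise (7) would give $C(x-td_i)\le-t+O(1)$, which contradicts (1) for any positive $q$ with $q\cdot d_i<1$.

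For $i\in\Omega$, define

$$a_i=b\log c_i-x_i=\lim_{t\to\infty}C(x-x_i1-td_i).$$

The vector $x-x_i1$ vanishes at $i$, so it lies between $-Md_i$ and $Md_i$ for some $M$. By monotonicity $a_i=\lim_tC(-td_i)$, which does not depend on $x$. Setting $h=0$ in (7) gives

$$C(x)=b(x)\log\sum_{i\in\Omega}e^{(x_i+a_i)/b(x)}\qquad\text{for all } x\in L. \tag{8}$$

*The depth is constant.* Choose distinct outcomes $i,j$ at minimum Hamming distance. Let $d\in H$ count an outcome's disagreements with $i$, among the coordinates where $i$ and $j$ agree. Then $d$ vanishes at $i$ and $j$. It is at least one at any other outcome, since otherwise that outcome would be closer to $i$ than $j$ is.

Given $x$, add an element of $H$ to arrange that $x_i=x_j=0$. This does not change $b(x)$. Now $-Md\le x\le Md$ for some $M$, so $C(x-td)$ and $C(-td)$ have the same limit. By (8), the function

$$b\mapsto b\log(e^{a_i/b}+e^{a_j/b})$$

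takes equal values at $b(x)$ and $b(0)$. Its derivative is the entropy of a strictly positive two-point distribution, so it is strictly increasing. Hence $b(x)=b(0)$, and (8) is logarithmic.

*No smaller menu works.* Take a menu of $k$ bets with $2^k\le I$. Either two outcomes $i,j$ lie in exactly the same given events, or some outcome $i$ lies in none. Let $\Phi(s,t)=t+\phi(s-t)$, where $\phi'(z)=\min(1,\max(0,z-z_0))$. This is a two-outcome cost function. In the two cases take, respectively,

$$C(x)=\log\Big(e^{\Phi(x_i,x_j)}+\sum_{l\ne i,j}e^{x_l}\Big),\qquad C(x)=\Phi\Big(x_i,\ \log\sum_{l\ne i}e^{x_l}\Big).$$

Each is a complete-market cost function in which every given event is a nest. So its restriction to $L$ makes the menu local.

Choose $x\in H$ with distinct coordinates. Along the line through $0$ and $x$, the argument of $\phi$ is smooth and nonconstant. Let $z_0$ be its value at a point where its derivative is nonzero. Then $C$ is not twice differentiable along this line, and so is not logarithmic on $L$. QED.

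### Proof of Theorem 5

The vector $1$, together with the indicators $1_A,1_B$ of the menu, spans fewer than $I$ dimensions. Choose $v\ne0$ orthogonal to them all. Let $C_0(x)=\log\sum_ie^{x_i}$. Let $\chi$ be a smooth function that is invariant under adding constants, has compact support modulo constants, and equals one wherever all prices of $C_0$ are at least $\eta/2$. Put

$$C(x)=C_0(x)+\epsilon\,\chi(x)\,(v\cdot x)^2.$$

On the support of $\chi$, the prices of $C_0$ are bounded away from zero, and its Hessian is uniformly positive definite on vectors orthogonal to $1$. The perturbation and its first two derivatives are bounded. So for small $\epsilon>0$, $C$ is a cost function whose prices are within $\eta/2$ of those of $C_0$.

On the nonempty open set $X$ we then have $C=C_0+\epsilon(v\cdot x)^2$. The added term is unchanged by any menu bet, and has zero derivative in each direction $1_B$. So menu bets between states of $X$ preserve $p(B)$, just as they do under $C_0$.

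If a logarithmic rule agreed with $C$ on $X$, it would equal $C_0+\epsilon(v\cdot x)^2$ everywhere, since both are analytic. But this function grows quadratically along $v$, while a logarithmic rule grows at most linearly. QED.
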